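# A Cubic Threshold for Screened Leave-Pair-Out Tuning of MPRank with Noisy Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri and Rastogi proposed to select the trade-off parameter $C$ of their algorithm MPRank by minimizing a leave-pair-out score. Their generalization bounds cover $C\ll\sqrt m$, where $m$ is the sample size. We determine, up to a polylogarithmic factor, how far a screened search for $C$ can extend. Assume a bounded kernel and bounded ratings whose conditional variance is bounded below. Clip predicted preferences to their feasible range, and screen out values of $C$ whose pointwise leave-one-out error exceeds about $\log^2m$. Then, for every input distribution, the clipped score approximates the true error simultaneously at all remaining $C\le m^3/\log^{29}m$, with probability tending to one. Conversely, for any search limit growing faster than $m^3$, we construct kernels and distributions, depending on $m$ and satisfying the same assumptions, for which tuning fails with or without screening. The minimal score falls below the Bayes error, and the selected hypothesis has constant excess error.

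## 1 Motivation

The accuracy of a regularized ranking algorithm depends on the rule that sets its regularization. For MPRank, Cortes et al. (2007) suggested withholding each pair of examples in turn and minimizing the resulting average cost over the trade-off parameter $C$. This score can be computed efficiently (see also Pahikkala et al., 2008), and leaving out pairs has since been recommended for estimating the AUC (Airola et al., 2011).

At each fixed $C$, the score is an unbiased estimate of the expected error for $m-2$ training points. This does not justify minimizing it. The stability bounds of Cortes et al. (2007) are of order $C/\sqrt m$, which leaves open how large a range of $C$ may be searched.

Later stability bounds for pairwise learning reach $C$ of order $m$, up to logarithms (Lei et al., 2020). The leave-one-out bounds of Celisse and Guedj (2016) for ridge regression also require $C=O(m)$. Uniform guarantees for cross-validation that extend to interpolation rely on independence, concentration or spectral conditions on the features (Patil et al., 2021; Misiakiewicz & Saeed, 2024). Known lower bounds for cross-validation concern other algorithms (Kearns & Ron, 1999; Nachum et al., 2026). We are not aware of a tuning guarantee for arbitrary inputs beyond order $m$.

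We show that the critical order is $m^3$, for bounded kernels and bounded noisy ratings. Our positive result concerns clipped preferences and includes a screening step, which discards values of $C$ with a very large pointwise leave-one-out error. Screening replaces the bounded-residual assumption of Cortes et al. (2007) and can be carried out from the data. Our negative result holds with or without it.

In the counterexample, withholding one item shifts the prediction for its partner by exactly the withheld rating, up to vanishing terms. It is known that a total computed from the remaining labels can reveal a withheld one (Austin et al., 2024). Here MPRank itself computes such a total, and the search over $C$ supplies the offset needed to exploit it.

Section 2 defines the algorithm and the scores. Section 3 proves the uniform bound, and Section 4 gives the counterexample. The results are asymptotic, and we have not optimized constants or logarithmic factors.

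## 2 Algorithm and Scores

Let $S$ consist of $m$ independent examples $z_i=(x_i,y_i)$ drawn from a distribution $D$. Let $K$ be a measurable kernel with feature map $\Phi$. Throughout, for a fixed $\sigma>0$, we assume
$$K(x,x)\le1,\qquad |y|\le1,\qquad \operatorname{Var}(y\mid x)\ge\sigma^2. \tag{1}$$
Implied constants depend only on $\sigma$, and $m$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Cost functions

The magnitude-preserving cost is
$$c(h,z,z')=\big((h(x')-h(x))-(y'-y)\big)^2.$$
The cost $\bar c$ is obtained by clipping the predicted preference $h(x')-h(x)$ to $[-2,2]$. It satisfies $\bar c\le\min(c,16)$ and is $8$-Lipschitz in that preference.

Let $R(h)$ and $\bar R(h)$ be the expectations of $c$ and $\bar c$ over two independent examples. The Bayes error is $R^*=2\,\mathrm E\operatorname{Var}(y\mid x)$. The difference $\bar R(h)-R^*$ is the mean squared distance between the clipped preference and $\mathrm E[y'-y\mid x,x']$. In particular, $R^*\le\bar R(h)\le R(h)$.

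### 2.2 MPRank

MPRank minimizes $\|w\|^2+Cm^{-2}\sum_{i,j}c(w\cdot\Phi,z_i,z_j)$. With $t=2C/m$, this is equivalent to minimizing
$$\|w\|^2+t\sum_i\big(w\cdot\Phi(x_i)+b-y_i\big)^2 \tag{2}$$
over $w$ and an offset $b$, which has no effect on preferences.

For a nonempty sample $T$, let $h_T=w\cdot\Phi+b$ minimize (2) with the sum taken over $T$. As in the leave-out formulas of Cortes et al. (2007), $t$ stays fixed when examples are removed. We write $h_{T,C}$ when the parameter needs to be shown.

With $\bar y$ and $\bar\Phi$ the means over $T$ and $\widehat\Sigma=\sum_i(\Phi(x_i)-\bar\Phi)(\Phi(x_i)-\bar\Phi)^\top$,
$$h_T(x)=\bar y+t\,(\Phi(x)-\bar\Phi)^\top(I+t\widehat\Sigma)^{-1}\sum_i(\Phi(x_i)-\bar\Phi)y_i .$$
This formula also defines $h_T$ at $t=0$, and it gives
$$|\partial_th_T(x)|\le4|T|,\qquad |h_T(x)|\le1+4|T|t. \tag{3}$$### 2.3 Leave-out scores

The leave-pair-out score and the pointwise leave-one-out error are
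$$\mathrm{LPO}(C)=\frac1{m(m-1)}\sum_{i\ne j}c(h_{S\setminus\{i,j\}},z_i,z_j),\qquad \mathrm{LOO}(C)=\frac1m\sum_ie_i^2,$$
where $e_i=y_i-h_{S\setminus\{i\}}(x_i)$. The first is the score in Equation 17 of Cortes et al. (2007). Replacing $c$ by $\bar c$ defines $\overline{\mathrm{LPO}}\le\mathrm{LPO}$.

Consider a sample $U$ of size $n\ge2$ with Gram matrix $\mathbf K$ and rating vector $y$. Put
$$\Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mathbf K_c=\Pi\mathbf K\Pi,\qquad P=\Pi(I+t\mathbf K_c)^{-1},\qquad N=\operatorname{diag}(P)^{-1}P.$$
Then $Py$ is the vector of training residuals of $h_U$. For a nonempty proper subset $V$ of $U$, let $r^V\in\mathbb R^n$ equal $y_i-h_{U\setminus V}(x_i)$ on $V$ and zero elsewhere. The next lemma uses the classical relabeling argument (Wahba, 1990).

**Lemma 1.** *The block $N_{VV}$ is invertible, and $N_{VV}r^V_V=(Ny)_V$. If $|U\setminus V|\ge2$, the squared leave-one-out residuals of the sample $U\setminus V$ sum to at least $\|N(y-r^V)\|^2$.*

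*Proof.* The matrix $P$ is positive semidefinite with null space spanned by $\mathbf 1$, so $P_{VV}$ is invertible. Replace the ratings on $V$ by the predictions of $h_{U\setminus V}$. This function then minimizes the objective on all of $U$, so its residual vector is $P(y-r^V)$. That vector vanishes on $V$, which proves the identity.

Eliminating $r^V$ shows that the residual matrix of $U\setminus V$ is the Schur complement of $P_{VV}$ in $P$. Its $i$th diagonal entry is at most $P_{ii}$. By the identity for singletons, a leave-one-out residual is the training residual divided by this diagonal entry. The inequality follows. □

## 3 Uniform Bounds

The row $N_i$ lists the coefficients of the ratings in the $i$th leave-one-out residual. We first show that long rows are nearly orthogonal. If there are many of them, rating noise therefore produces large residuals in many directions, and no value of $C$ can cancel them all. Screening thus leaves only values of $C$ at which most rows are short, and at those values MPRank is stable.

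We use two published inequalities.

The first is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $Y_a$ are independent positive semidefinite $d\times d$ matrices with $\|Y_a\|\le L$ and $\sum_a\mathrm EY_a=I$, then
$$\Pr\Big[\lambda_{\min}\Big(\sum_aY_a\Big)\le\tfrac12\Big]\le d\,e^{-1/(8L)}. \tag{4}$$

The second is due to Rudelson and Vershynin (2013, Corollary 2.4). Let $X$ have independent centered coordinates of variance one, bounded by $L$. For every fixed matrix $A\ne0$ and vector $a$, the probability that $\|AX-a\|<\frac12\|A\|_F$ is at most $2\exp(-c_0\|A\|_F^2/(L^4\|A\|^2))$, where $c_0>0$ is absolute. Standardizing the ratings gives, conditionally on the inputs and for every $M\neq0$ determined by them,
$$\Pr\big[\|My\|<\tfrac\sigma2\|M\|_F\big]\le2\exp\big(-c_\sigma\|M\|_F^2/\|M\|^2\big),\qquad c_\sigma>0. \tag{5}$$

### 3.1 Long rows are nearly orthogonal

**Lemma 2.** *Let $U$ consist of $n$ independent examples, with $n$ large, and fix $t,\tau>0$. Let $\mathcal L=\{i:\|N_i\|^2>\tau\}$, and let $Q$ have rows $Q_i=N_i/\|N_i\|$ for $i\in\mathcal L$. Then*
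$$\mathrm E\|QQ^\top\|_F^2=O\Big(n+\frac{n(1+t\log n)}\tau\Big).$$

*Proof.* The diagonal contributes at most $n$. Fix $i\ne j$ and consider the expectation of $\langle Q_i,Q_j\rangle^21_{i,j\in\mathcal L}$.

At the cost of a factor two, we may assume that the input distribution has at most $n^3$ atoms. Indeed, draw $n^3$ independent inputs and then sample $n$ of them with replacement. With probability at least $1/2$ no index is repeated, and conditionally on this event the sample has the original law. We may thus take the feature space to have dimension at most $n^3$.

Let $T=U\setminus\{i,j\}$ and $\psi=(\Phi,1)$, and let $J$ be the projection onto the $\Phi$ component. Let $\Psi$ have rows $\psi(x_a)^\top$ for $a\in T$. Define
$$\Sigma=\mathrm E\psi\psi^\top,\quad A=t^{-1}J+\Psi^\top\Psi,\quad \ell=320\log n,\quad H=(n-2)\Sigma+\ell J.$$
We begin with a covariance comparison of a standard kind (see Hsu et al., 2014). The quadratic form of $H$ at $(w,b)$ is at least $(n-2)(w\cdot\mathrm E\Phi+b)^2+\ell\|w\|^2$. By Cauchy-Schwarz, $\psi^\top H^{-1}\psi\le1/(n-2)+4/\ell$. The matrices
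$$Y_a=H^{-1/2}\Big(\psi(x_a)\psi(x_a)^\top+\frac{\ell J}{n-2}\Big)H^{-1/2},\qquad a\in T,$$
therefore have norm at most $8/\ell$, and their expectations sum to $I$. By (4), except with probability $(n^3+1)n^{-5}\le1/n$,
$$\Sigma\preceq\eta A,\qquad\eta=\frac{2(1+\ell t)}{n-2}. \tag{6}$$

Fix $T$ satisfying (6). The coefficients of the ratings in $h_T(x)$ are $p(x)=\Psi A^{-1}\psi(x)$. Let $\widetilde N_i\in\mathbb R^n$ equal $1$ at $i$, $0$ at $j$, and $-p(x_i)$ on $T$, and define $\widetilde N_j$ symmetrically. With $g_{ij}=\psi(x_i)^\top A^{-1}\psi(x_j)$, Lemma 1 and the Sherman-Morrison formula give
$$N_i=\widetilde N_i-\frac{g_{ij}}{1+g_{jj}}\widetilde N_j .$$
Since $\Psi^\top\Psi\preceq A$, we have $\|\widetilde N_j\|^2\le1+g_{jj}$. By (6), $\mathrm E_{x_i}g_{ij}^2\le\eta g_{jj}$. Hence
$$\mathrm E\|N_i-\widetilde N_i\|^2\le\eta, \tag{7}$$
and likewise for $j$. Also $\mathrm E\,p(x)p(x)^\top\preceq\eta\Psi A^{-1}\Psi^\top\preceq\eta I$. Writing $\widetilde Q_j=\widetilde N_j/\|\widetilde N_j\|$, we obtain
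$$\mathrm E\langle\widetilde N_i,\widetilde Q_j\rangle^2\le\eta. \tag{8}$$

For $i,j\in\mathcal L$, the bound $\|Q_j-\widetilde Q_j\|\le2\|N_j-\widetilde N_j\|/\|N_j\|$ yields
$$\sqrt\tau\,|\langle Q_i,Q_j\rangle|\le2\|N_j-\widetilde N_j\|+\|N_i-\widetilde N_i\|+|\langle\widetilde N_i,\widetilde Q_j\rangle|.$$
By (7) and (8), the expectation in question is at most $16\eta/\tau+1/n$. Summing over $i\ne j$ completes the proof. □

### 3.2 Stability after screening

Fix an even integer $k$ with $\log^2m\le k\le m^{1/14}$. Let $W$ be the first $k$ examples of $S$, and let $Z$ consist of $k$ new independent examples. Put $U=S\cup Z$, $V=W\cup Z$ and $n=m+k$. The matrices $P$ and $N$ refer to $U$, while LOO still refers to $S$.

**Proposition 1.** *Under (1), with probability $1-O(k^{-1/2})$, every $C\le m^3/k^{14}$ with $\mathrm{LOO}(C)\le2k$ satisfies $\|N_{VV}-I\|_F\le k^{-3/2}$.*

*Proof.* Cover the range of $t$ by the intervals $[0,1/n]$, $[1/n,2/n]$, $[2/n,4/n]$, and so on. There are $O(\log m)=O(\sqrt k)$ of them, and their endpoints are at most $4m^2/k^{14}$.

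Consider an interval $\Delta$ with right endpoint $\bar t$, and write $\bar P=P(\bar t)$. Since $\|\mathbf K_c\|\le n$, for $t\in\Delta$ we have
$$P(t)=\bar PB,\qquad I\preceq B\preceq2I,\qquad |\Delta|\,\|\partial_tP_i(t)\|\le2\|\bar P_i\|. \tag{9}$$
Here $B=(I+\bar t\mathbf K_c)(I+t\mathbf K_c)^{-1}$, and the last bound follows from $\partial_tP=-P\mathbf K_c(I+t\mathbf K_c)^{-1}$. As $B$ commutes with $\bar P$, also $\bar P_{ii}\le P_{ii}(t)\le2\bar P_{ii}$.

Define $\mathcal L$ and $Q$ at $\bar t$ with $\tau=m/k^6$. Lemma 2 gives $\mathrm E\|QQ^\top\|_F^2=O(n^2k^{-15/2})$. By Markov's inequality, with probability $1-O(k^{-1/2})$ every interval satisfies
$$\|Q\|^2\le\|QQ^\top\|_F\le nk^{-13/4}. \tag{10}$$

*Intervals with $|\mathcal L|>n/k^2$.* We show that screening removes them. Condition on inputs satisfying (10) and fix $t\in\Delta$. Let $\Pi'$ project orthogonally away from the $k$ columns of $QB$ indexed by $Z$, and put $M=\Pi'QB$. Then $Mr^Z=0$, so Lemma 1 and (9) give
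$$m\,\mathrm{LOO}\ge\|N(y-r^Z)\|^2\ge\frac\tau4\|QB(y-r^Z)\|^2\ge\frac\tau4\|My\|^2 .$$
Moreover,
$$\|M\|^2\le4\|Q\|^2,\qquad\|M\|_F^2\ge|\mathcal L|-4k\|Q\|^2\ge|\mathcal L|/2.$$
By (5), except with probability $2\exp(-c_\sigma k^{5/4}/8)$,
$$\mathrm{LOO}\ge\frac{\sigma^2m}{32k^8}>3k.$$
Take a union bound over grids of spacing at most $m^{-5}$ in these intervals, with $O(m^7)$ points in total. By (3), LOO is $O(m^4)$-Lipschitz in $t$. Thus, except with probability $o(1/m)$, it exceeds $2k$ throughout these intervals.

*Intervals with $|\mathcal L|\le n/k^2$.* Given the unordered sample $U$, the set $V$ is a uniform subset of size $2k$. It meets $\mathcal L$ with probability at most $2/k$. For $i\notin\mathcal L$, Minkowski's inequality and (9) give
$$\Big(\sum_j\sup_{t\in\Delta}N_{ij}(t)^2\Big)^{1/2}\le\frac{\|\bar P_i\|+\int_\Delta\|\partial_tP_i\|\,dt}{\bar P_{ii}}\le3\sqrt\tau.$$
The sum of these suprema over distinct $i,j\in V$ with $i\notin\mathcal L$ therefore has expectation $O(k^2\tau/n)=O(k^{-4})$. It exceeds $k^{-3}$ with probability $O(1/k)$. Since $N_{ii}=1$, a union bound over the intervals finishes the proof. □

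### 3.3 Accuracy of the score

We now compare the score with a holdout estimate, in the spirit of Devroye and Wagner (1979).

**Theorem 1.** *Assume (1), and let $k$ be even with $\log^2m\le k\le m^{1/14}$. Let*
$$\mathcal C=\{C\in[0,m^3/k^{14}]:\mathrm{LOO}(C)\le k\}.$$
*With probability $1-O(k^{-1/2})$, simultaneously for all $C\in\mathcal C$,*
$$\big|\bar R(h_{S,C})-\overline{\mathrm{LPO}}(C)\big|=O(k^{-1/4}).$$
*In particular, $\bar R(h_{S,C})\le\mathrm{LPO}(C)+O(k^{-1/4})$ on $\mathcal C$.*

*Proof.* It suffices to prove the bound on the event $\mathrm{LOO}(\widehat C)<2k$, for an arbitrary choice $\widehat C\le m^3/k^{14}$ that depends only on the unordered sample $S$. Indeed, all quantities are continuous in $C$, so we may let $\widehat C$ be the first rational, in a fixed enumeration, that satisfies $\mathrm{LOO}<2k$ and violates the bound. Below, all hypotheses use $\widehat C$, and each discarded event has probability $O(k^{-1/2})$.

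Given the unordered sample $S$, the set $W$ is uniform. By Markov's inequality we may assume $\|e_W\|^2\le k^{5/2}$. We also assume the conclusion of Proposition 1.

Let $T=S\setminus W$, and let $r=r^V$ hold the residuals of $h_T$ on $V$. For $Z\subseteq V'\subseteq V$, applying Lemma 1 to both $V$ and $V'$ gives
$$\|r^{V'}_{V'}-r_{V'}\|=\|N_{V'V'}^{-1}N_{V',V\setminus V'}\,r_{V\setminus V'}\|\le2k^{-3/2}\|r_W\|. \tag{11}$$
Taking $V'=Z\cup\{i\}$ for each $i\in W$ yields $\|e_W-r_W\|\le2\|r_W\|/k$. Hence $\|r_W\|\le2k^{5/4}$, and (11) is at most $4k^{-1/4}$.

Split each of $W$ and $Z$ into $k/2$ consecutive pairs, and consider the following quantities:

1. the error $\bar R(h_S)$;
2. the mean clipped cost of $h_S$ on the pairs of $Z$;
3. the mean clipped cost of $h_T$ on the pairs of $Z$;
4. the mean clipped cost of $h_T$ on the pairs of $W$;
5. the mean of $\bar c(h_{S\setminus\{i,j\}},z_i,z_j)$ over the pairs of $W$;
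6. the score $\overline{\mathrm{LPO}}(\widehat C)$.

We claim that consecutive quantities differ by $O(k^{-1/4})$. For 1 and 2, apply Chebyshev's inequality given $S$. For 2 and 3, use (11) with $V'=Z$. For 4 and 5, use it with $V'=Z\cup\{i,j\}$.

For 3 and 4, condition on $T$. At each fixed $t$, both are averages of $k/2$ independent bounded variables with mean $\bar R(h_T)$. Hoeffding's inequality on a grid of polynomial size, together with (3), bounds their difference uniformly in $t$ by $O(\sqrt{\log m/k})=O(k^{-1/4})$.

For 5 and 6, condition on the unordered sample $S$. Quantity 5 has quantity 6 as its mean. Its variance is $O(1/k)$, because two disjoint random pairs are within total variation distance $O(1/m)$ of two independent ones. Chebyshev's inequality completes the proof. □

The set $\mathcal C$ is compact and contains $0$, since $\mathrm{LOO}(0)\le4$. The smallest admissible $k$ covers all screened $C\le m^3/\log^{29}m$.

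**Corollary 1.** *Under the assumptions of Theorem 1, if $\widehat C$ minimizes $\overline{\mathrm{LPO}}$ over $\mathcal C$, then with probability $1-O(k^{-1/2})$,*
$$\bar R(h_{S,\widehat C})\le\min_{C\in\mathcal C}\bar R(h_{S,C})+O(k^{-1/4}).$$
*If instead $\widehat C$ minimizes $\mathrm{LPO}$ over $\mathcal C$, and $S'$ is a sample of size $m-2$, then*
$$\mathrm E\bar R(h_{S,\widehat C})\le\inf_{C\le m^3/k^{14}}\Big\{\mathrm ER(h_{S',C})+16\Pr[\mathrm{LOO}(C)>k]\Big\}+O(k^{-1/4}).$$

*Proof.* The first statement is immediate. For the second, fix $C$. If $C\in\mathcal C$ and the bound of Theorem 1 holds, then $\bar R(h_{S,\widehat C})\le\mathrm{LPO}(C)+O(k^{-1/4})$. Otherwise use $\bar R\le16$. Finally, $\mathrm E\,\mathrm{LPO}(C)=\mathrm ER(h_{S',C})$. □

## 4 Lower Bound

We now show that the range in Theorem 1 cannot be enlarged by more than a polylogarithmic factor. Fix search limits $\bar C_m$ with $\bar C_m/m^3\to\infty$. Write $\lambda=1/t$ and $\lambda_0=m/(2\bar C_m)=o(m^{-2})$, so that the search covers $\lambda\ge\lambda_0$.

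### 4.1 Construction

An item $x$ consists of a type, an independent uniform sign $u$, and an independent identifier uniform on $[0,1]$. Its rating involves a further independent uniform sign $\xi$. The kernel is
$$K(x,x')=\phi(x)\cdot\phi(x')+d(x)1_{x=x'}.$$
With $\kappa=m/3$, the types are as follows.

| Type | Probability | $\phi(x)$ | $d(x)$ | Rating |
|---|---|---|---|---|
| 1 | $(1-m^{-1/4})/3$ | $(1/(2\kappa),\,0)$ | $0$ | $-m^{-1/4}+0.9\xi$ |
| 2 | $(1-m^{-1/4})/3$ | $(0,\,0)$ | $0$ | $0.1\xi$ |
| 3 | $(1-m^{-1/4})/3$ | $(1/2,\,u/5)$ | $1/4$ | $-u/5+0.1\xi$ |
| 4 | $m^{-1/4}$ | $(1/(2\kappa),\,u/5)$ | $\lambda_0$ | $1/2+u/5+0.1\xi$ |

For large $m$, condition (1) holds with $\sigma=0.1$, and $R^*=83/150+o(1)$.

Almost surely all identifiers are distinct. Minimizing (2) over the coordinates private to each item leaves a weighted least squares problem in three variables $\beta=(b,v,s)$:
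$$\lambda(4\kappa^2v^2+25s^2)+\sum_i\pi(x_i)\,(y_i-a_i\cdot\beta)^2,\qquad\pi(x)=\frac\lambda{\lambda+d(x)}. \tag{12}$$
For the four types, $a_i$ equals $(1,1,0)$, $(1,0,0)$, $(1,\kappa,u_i)$ and $(1,1,u_i)$, respectively. An item outside the training set receives the prediction $a\cdot\beta$.

Types 1 and 2 have weight one. Denote the other weights by $\pi_3$ and $\pi_4$, noting that $\pi_4\ge1/2$. Write the normal equations of (12) as $G\beta=q$.

Let $\mathcal E$ be an event of probability tending to one on which:

- the type counts satisfy $n_1,n_2,n_3=(1+o(1))m/3$ and $n_4=(1+o(1))m^{3/4}$;
- within each type, the sums of $u$, $\xi$ and $u\xi$ are $O(m^{0.6})$.

These estimates persist after any two examples are deleted.

### 4.2 The regularization path

**Lemma 3.** *On $\mathcal E$, the following hold uniformly in $\lambda$.*

*(i) If $\lambda\ge1/m$, then $b$, $\kappa v$ and $s$ are $O(1)$, even after deleting up to two examples.*

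*(ii) If $\lambda_0\le\lambda\le1/m$, then $s=1/5+o(1)$.*

*(iii) At some $\lambda^*\in[\lambda_0,3\lambda_0]$, we have $v=0$ and $b=o(1)$.*

*Proof.* The objective (12) is at most $m$ at $\beta=0$. Its terms of types 1 and 2 thus force $b,v=O(1)$. The entries of the last normal equation satisfy
$$G_{sb}=O(m^{0.6}),\qquad G_{sv}=O\big((1+\kappa\pi_3)m^{0.6}\big),$$
$$G_{ss}=\pi_3n_3+\pi_4n_4+25\lambda,\qquad q_s=\tfrac15(\pi_4n_4-\pi_3n_3)+O(m^{0.6}).$$
For $\lambda\le1/m$ we have $\pi_3\le4/m$, and (ii) follows.

For $\lambda\ge1/m$ we have $\kappa\pi_3\ge1$. The same equation gives $|s|\le1+o(1)(1+|\kappa v|)$. In the equation for $v$, we have $G_{vv}\ge\kappa^2\pi_3n_3$ and $|q_v|,|G_{vb}|\le2\kappa\pi_3m$. Hence $|\kappa v|\le O(1)+o(1)|s|$. Together these prove (i).

For $\lambda\in[\lambda_0,3\lambda_0]$ we have $\pi_3=o(m^{-2})$. The $(b,v)$ block of $G$ is then $\frac m3\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)+o(m)$. Block inversion gives
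$$G^{-1}=\begin{pmatrix}\dfrac3m\begin{pmatrix}1&-1\\-1&2\end{pmatrix}+o(m^{-1})&O(m^{-1.15})\\[2mm]O(m^{-1.15})&O(m^{-3/4})\end{pmatrix}, \tag{13}$$
also after deleting up to two examples. Both $q_b$ and $q_v$ equal $m^{3/4}(\pi_4/2-1/3+o(1))$, and $q_s=O(m^{3/4})$. Therefore $b=o(1)$ and
$$v=3m^{-1/4}\big(\pi_4/2-1/3+o(1)\big).$$
Across the interval, $\pi_4$ increases from $1/2$ to $3/4$, so $v$ changes sign. Continuity gives (iii). □

### 4.3 Failure of the selection rule

**Theorem 2.** *Suppose $\bar C_m/m^3\to\infty$. For the kernels and distributions of Section 4.1, the following hold with probability tending to one.*

*(a) At $C=\sqrt m/2$, we have $R(h_{S,C})=R^*+o(1)$.*

*(b) Some $C^*\le\bar C_m$ satisfies $\mathrm{LOO}(C^*)\le1$ and*
$$\mathrm{LPO}(C^*)=R^*-\tfrac1{15}+o(1),\qquad \bar R(h_{S,C^*})=R^*+\tfrac8{75}+o(1).$$

*(c) Every minimizer $\widehat C$ of $\mathrm{LPO}$ or $\overline{\mathrm{LPO}}$ over $[0,\bar C_m]$ satisfies $\bar R(h_{S,\widehat C})\ge R^*+1/10$. The same holds if the search is restricted to $\mathrm{LOO}\le k$, for any $k\ge1$.*

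*Proof.* We work on $\mathcal E$.

(a) Here $\lambda=\sqrt m$, so all weights tend to one. Divide (12) by $m$ and use the variables $(b,\kappa v,s)$. The problem converges to a nonsingular least squares problem with regressors $(1,0,0)$ on types 1 and 2 and $(1,1,u)$ on type 3. Its solution $(0,0,-1/5)$ reproduces the limiting mean ratings of these types. Type 4 has vanishing probability and bounded predictions.

(b) Let $C^*=m/(2\lambda^*)$ and $\rho_i=y_i-a_i\cdot\beta$. By Lemma 3, $\rho_i$ equals $0.9\xi_i$, $0.1\xi_i$ and $0.1\xi_i-0.4u_i$ on types 1, 2 and 3, up to $o(1)$. It is bounded on type 4. On the first three types, the empirical means tend to zero and the second moments tend to $0.81$, $0.01$ and $0.17$. The same limits hold for new examples, where clipping is inactive. Thus
$$\bar R(h_{S,C^*})=\tfrac23(0.81+0.01+0.17)+o(1)=\tfrac{99}{150}+o(1).$$

Delete a set $V$ of one or two examples, and let $G'$ be the new normal matrix. The residual at $i\in V$ is exactly
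$$\rho_i+\sum_{j\in V}\pi(x_j)\,(a_i^\top G'^{-1}a_j)\,\rho_j .$$
By (13) and $\pi_3=o(m^{-2})$, each coefficient in the sum is $o(1)$ unless $i$ has type 3 and $j$ does not. In that case the coefficient is $1+o(1)$ for $j$ of type 1, $-1+o(1)$ for $j$ of type 2, and $O(1)$ for $j$ of type 4.

For single deletions this gives $e_i=\rho_i+o(1)$, so $\mathrm{LOO}(C^*)=0.33+o(1)$. For pairs, up to $o(1)$, the cost is:

- $\rho_i^2$ if $i$ has type 3 and $j$ has type 1;
- $(\rho_i-2\rho_j)^2$ if $i$ has type 3 and $j$ has type 2;
- $(\rho_i-\rho_j)^2$ for the other combinations of types 1, 2 and 3.

Pairs involving type 4 have bounded cost and vanishing frequency. Summing over the nine ordered pairs of types gives
$$\mathrm{LPO}(C^*)=\frac{1.62+0.02+0.34+2(0.82+0.17+0.21)}9+o(1)=\frac{73}{150}+o(1).$$
Since $R^*=83/150+o(1)$, this proves (b).

(c) The value $C^*$ belongs to each of the search sets. The minimal score is therefore at most $R^*-1/15+o(1)$.

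For $\lambda\ge1/m$, that is $C\le m^2/2$, Lemma 3(i) gives $\mathrm{LOO}=O(1)$. Theorem 1 then shows that both scores are at least $R^*-o(1)$ throughout this range, with probability tending to one. Every minimizer consequently has $\lambda<1/m$, and hence $s=1/5+o(1)$.

Two new items have type 3 and opposite signs with probability $1/18+o(1)$. Their predicted preference is reversed, and its squared distance from the expected preference is $16/25+o(1)$.

With probability $4/9+o(1)$, one item has type 3 and the other has type 1 or 2. Their predicted preference is $\delta+su$ before clipping, where $\delta$ does not depend on the sign $u$ of the type 3 item. The expected preference is $-u/5+o(1)$. If neither sign causes clipping, the squared distance averaged over $u$ is at least $4/25-o(1)$. Otherwise both clipped predictions have magnitude at least $8/5-o(1)$, and the same bound holds. Therefore
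$$\bar R(h_{S,\widehat C})-R^*\ge\frac1{18}\cdot\frac{16}{25}+\frac49\cdot\frac4{25}-o(1)=\frac8{75}-o(1)>\frac1{10}.\qquad\square$$

The error at $C^*$ is caused by withholding pairs. At the same value, the statistic $m^{-2}\sum_{i,j}(e_i-e_j)^2$ formed from pointwise residuals tends to the true error $99/150$.

## 5 Conclusion

For bounded kernels, bounded noisy ratings and clipped preferences, screened leave-pair-out tuning of MPRank is valid up to $C=m^3/\operatorname{polylog}m$ under every input distribution. Beyond order $m^3$, it can report an error below the Bayes error while reversing every expected preference within a third of the items.

We have not proved the positive result without screening or without the variance assumption. Screening is needed in our proof because a pairwise score cannot detect a large shift common to the held-out residuals. Removing these two conditions, and closing the logarithmic gap, remain open.

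## Bibliography

Airola, A., Pahikkala, T., Waegeman, W., De Baets, B., & Salakoski, T. (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, *55*, 1828–1844.

Austin, G. I., Pe'er, I., & Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.

Celisse, A., & Guedj, B. (2016). Stability revisited: New generalisation bounds for the leave-one-out. arXiv:1608.06412.

Cortes, C., Mohri, M., & Rastogi, A. (2007). An alternative ranking problem for search engines. *Proceedings of WEA 2007*.

Devroye, L., & Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, *25*, 202–207.

Hsu, D., Kakade, S. M., & Zhang, T. (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics*, *14*, 569–600.

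Kearns, M., & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, *11*, 1427–1453.

Lei, Y., Ledent, A., & Kloft, M. (2020). Sharper generalization bounds for pairwise learning. *Advances in Neural Information Processing Systems (NeurIPS 2020)*.

Misiakiewicz, T., & Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Nachum, I., Urbanke, R., & Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Pahikkala, T., Airola, A., Boberg, J., & Salakoski, T. (2008). Exact and efficient leave-pair-out cross-validation for ranking RLS. *Proceedings of AKRR 2008*.

Patil, P., Wei, Y., Rinaldo, A., & Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *Proceedings of AISTATS 2021*.

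Rudelson, M., & Vershynin, R. (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, *18*(82).

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Wahba, G. (1990). *Spline models for observational data*. SIAM.
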